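# Polyhedra and Max-Affine Functions in Gaussian Space: A Switching Lemma and Agnostic Learning with Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning, with label queries and Gaussian covariates, of intersections of $k$ halfspaces and of maxima of $k$ affine functions. The best running time known for intersections is $\mathrm{poly}(d)\,2^{\mathrm{poly}(\log k/\varepsilon)}$, which is exponential in $1/\varepsilon$ even for one halfspace. We remove this exponential dependence. One algorithm attains excess error $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$ for fixed $k$, in time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(k/\varepsilon)}$ in general, and in time $\mathrm{poly}(d)\,k^{O(\log\log k)}$ for fixed $\varepsilon$. The main ingredient is a switching lemma for Gaussian space: once all but a $1/\mathrm{polylog}$ fraction of the variance of the input is revealed, a max-affine function can be evaluated from polylogarithmically many linear measurements of the remainder. It follows that every intersection of $k$ halfspaces is $\varepsilon$-close to a sum of $2^{\mathrm{polylog}(k/\varepsilon)}$ sinusoids, in any dimension.

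## 1 Introduction

A max-affine function with $k$ pieces is a map
$$
f(x)=\max_{1\le i\le k}u_i(x),\qquad u_i(x)=\langle a_i,x\rangle+b_i,\qquad x\in\mathbb R^d. \tag{1}
$$
Its sublevel sets are intersections of at most $k$ halfspaces, which we call *$k$-polyhedra*. We study how to fit these objects to labels that need not follow any model. The covariate $X$ is standard Gaussian, the conditional law of the label $Y\in[-1,1]$ is arbitrary, and the learner may ask for a label at any point. For binary labels, it must output an explicit classifier whose error exceeds that of the best $k$-polyhedron by at most $\varepsilon$. For real labels, it must compete in squared loss with the best function of the form (1).

Several basic problems are special cases. Classification with $k=1$ is agnostic learning of a halfspace. Regression with $k=2$ includes a ReLU unit and real phase retrieval. Query access is natural when the labels come from a simulator, or from a large model that one wishes to summarize.

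Let us recall what is known. From random examples alone, polynomial regression learns $k$-polyhedra in time $d^{\widetilde O(\log k/\varepsilon^2)}$ [KKMS08, KOS08, PSW26]. Statistical query and cryptographic lower bounds indicate that the exponent must grow with $1/\varepsilon$, already for a halfspace [DKPZ21, DKR23]. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKKTZ24] showed that queries help. They estimate gradients of a smoothed label function, reduce the dimension, and then run polynomial regression. The total time is
$$
\mathrm{poly}(d)\cdot 2^{\mathrm{poly}(\log k/\varepsilon)}. \tag{2}
$$
To our knowledge this is still the best bound; see also its use in [DNOS26]. The query algorithms of [GKM12] for functions of halfspaces and of [CKM21] for ReLU networks are polynomial in $1/\varepsilon$, but they assume noiseless labels.

The exponential in (2) is tied to the method, since approximating a halfspace takes degree $\mathrm{poly}(1/\varepsilon)$. On the Boolean cube the picture is better. With queries, decision trees are agnostically learnable in polynomial time, and CNF formulas in quasi-polynomial time [GKK08, Man95]. This leaves a question: *is exponential dependence on $1/\varepsilon$ necessary for agnostic query learning of halfspaces and their intersections in Gaussian space?*

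**Contributions.** We show that it is not. For both classification and regression, our algorithm runs in time $\mathrm{poly}(d,1/\varepsilon,\Lambda)$, where $\Lambda=\Lambda(k,c\varepsilon)$ and
$$
\Lambda(k,\varepsilon):=\min\Big\{\big(C\log\tfrac{2k}{\varepsilon}\big)^k,\ \ \exp\big(C\log^{22}\tfrac{2k}{\varepsilon}\big),\ \ \exp\big(C\varepsilon^{-4}\log(3k)\log\tfrac{\log(3k)}{\varepsilon}\big)\Big\}. \tag{3}
$$
The first term gives fully polynomial time for halfspaces, ReLUs and every fixed $k$. The second gives quasi-polynomial time in $k$ and $1/\varepsilon$ jointly. The third gives nearly polynomial time in $k$ when $\varepsilon$ is fixed. We assume nothing about the norms, separation or conditioning of the $a_i$.

Most of the work goes into the second term. We prove that at a Gaussian point, the slopes of all nearly maximal pieces of (1) lie close to a subspace of polylogarithmic dimension (Theorem 1). This yields the switching lemma (Theorem 2), and then an approximation by sinusoids (Theorem 3). A spectral algorithm turns the approximation into a learning guarantee (Theorem 4).

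Our hypotheses are improper, and we have not optimized the exponent $22$. We do not obtain time polynomial in $d$, $k$ and $1/\varepsilon$ simultaneously.

**Organization.** Section 2 gives the setting and the algorithm. Section 3 states the results and outlines the arguments. Section 4 treats related models and open questions. All proofs are in the appendix.

**Notation.** We write $\gamma$ for the standard Gaussian measure and $[q]=\{1,\dots,q\}$. For vectors, $\|\cdot\|$ is the Euclidean norm. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\gamma)$. The letters $c,C,C_1,\dots$ denote positive universal constants. The map $\mathrm{clip}$ projects $\mathbb R$ onto $[-1,1]$, and $\mathrm{sgn}(0)=1$. The whole space counts as a $k$-polyhedron.

## 2 Background and problem formulation

### 2.1 Model and complexity measures

A query at $x$ returns an independent draw from the law of $Y$ given $X=x$. Deterministic labels are a special case. The output hypothesis must be evaluable without further queries. Running times count exact real operations, and we assume that symmetric matrices can be diagonalized exactly in polynomial time.

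A *product function* has the form $\psi(x)=\prod_{j=1}^d\psi_j(x_j)$, where each $\psi_j$ is complex-valued and $\|\psi_j\|_2\le1$. A function $G$ has *product weight* at most $B$ if
$$
G=\int\psi_\omega\,d\nu(\omega)
$$
for a family of product functions $\psi_\omega$ and a complex measure $\nu$ of total variation at most $B$. It has *Fourier weight* at most $B$ if this holds with $\psi_\omega(x)=e^{\mathrm i\langle\omega,x\rangle}$. Fourier weight is a variant of the norm of Barron [Bar93], and it is submultiplicative. If $G$ has product weight at most $B$, then for all $g$ and $F$,
$$
|\langle g,F\rangle|\le\|g\|_2\|F-G\|_2+B\sup_{\psi}|\langle g,\psi\rangle|, \tag{4}
$$
where the supremum is over product functions.

### 2.2 Methodology

Divide $\mathbb R$ into $q$ intervals of equal Gaussian mass. This divides $\mathbb R^d$ into equally likely *grid cells*. We identify functions that are constant on grid cells with functions on $[q]^d$.

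#### 2.2.1 Sequential PCA

The first routine processes the coordinates one at a time. It maintains a small space of functions of the coordinates seen so far.

> **Algorithm 1 (Sequential PCA).** The input is a threshold $\kappa\in(0,1)$, a sample size $n$, and an oracle for $g:[q]^d\to[-1,1]$ that returns independent unbiased estimates in $[-1,1]$.
>
> 1. Let $V_0$ be the space of constants.
> 2. For $j=1,\dots,d$:
>    - Take an orthonormal basis $(\phi_\alpha)$ of $E_j=V_{j-1}\otimes L^2([q])$.
>    - For independent uniform $v,v'\in[q]^j$ and $z\in[q]^{d-j}$, define $M_j[\alpha,\beta]=\mathbb E\,[g(v,z)\,g(v',z)\,\phi_\alpha(v)\,\phi_\beta(v')]$.
>    - Let $\widehat M_j$ be the symmetrized empirical estimate of $M_j$ from $n$ such triples.
>    - Let $V_j\subseteq E_j$ be the span of the eigenvectors of $\widehat M_j$ with eigenvalue at least $2\kappa$.
> 3. Return an orthonormal basis of $V_d$.

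Each basis of $V_j$ is stored through its coefficients in $E_j$. The output can therefore be evaluated at a point by $d$ matrix-vector products.

The queries follow the pattern of Kushilevitz and Mansour [KM93]. The sweep is that of the tensor-train decomposition [Ose11]. The closest precedent is the improper agnostic learner of Bakshi et al. [Bak+25] for matrix product states, which works from copies of a quantum state.

#### 2.2.2 Fitting the residual

The second routine is the standard multiaccuracy iteration [HKRR18]. It has two extra tests that serve as calibration conditions, as in [GHKRW23].

> **Algorithm 2 (Residual fitting).** The input is $q$, $\kappa$, $n$ and a step size $\theta$. Start with $h=0$.
>
> 1. Run Algorithm 1 on $g=\frac12\mathbb E[\,Y-h(X)\mid\text{grid cell of }X\,]$. Each oracle call queries the label at a Gaussian point conditioned on the cell.
> 2. Let $\mathcal T$ consist of the returned functions, $h$, $\mathrm{sgn}\,h$, and the negatives of all of these.
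> 3. Estimate $\mathbb E[(Y-h(X))\,t(X)]$ to within $\theta$ for each $t\in\mathcal T$.
> 4. If some $t$ has estimate at least $2\theta$, set $h\leftarrow\mathrm{clip}(h+\theta t)$ and go to step 1. Otherwise return $h$.

## 3 Main results

### 3.1 Near-maximizers and a switching lemma

In this subsection $f$ has the form (1) with $k\ge2$. We fix $\eta\in(0,1/2]$ and set $\ell=\log(k/\eta)$.

**Theorem 1.** *Fix $\Delta>0$. With probability at least $1-\eta$ over $X\sim\gamma$, there is a subspace $V$ of dimension at most $C\ell^2$ such that, for every $i$,*
$$
f(X)-u_i(X)\le\Delta\quad\Longrightarrow\quad \mathrm{dist}(a_i,V)\le C\ell^6\Delta .
$$

The number of near-maximizers cannot be bounded in this way. If the $a_i$ are equally spaced on a circle and the $b_i$ vanish, about $k\sqrt\Delta$ pieces are within $\Delta$ of the maximum. What stays small is their approximate dimension. The error is linear in $\Delta$ and does not involve the norms of the slopes, so the theorem is useful at every scale.

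**Theorem 2.** *Suppose that $\|a_i\|\le1$ for all $i$. There are integers $r\le C\ell^4$ and $2\le T\le C\ell^{17}$, and a family $\mathcal S$ of at most $e^{C\ell}$ slabs $\{z:\alpha\le\langle a_i,z\rangle<\alpha'\}$, with the following property.*

*For each $w\in\mathbb R^d$ there is a decision tree of depth at most $r$. The branches at each node are disjoint slabs from $\mathcal S$, and the leaves carry real values. If $W\sim\mathcal N(0,(1-1/T)I)$ and $Z\sim\gamma$ are independent, then with probability at least $1-\eta$ the point $Z$ reaches a leaf of the tree for $W$ whose value is within $\eta$ of $f(W+Z/\sqrt T)$.*

This is a Gaussian counterpart of Håstad's switching lemma [Hås86]. Revealing $W$ plays the role of a random restriction that leaves a $1/T$ fraction of the variables free.

### 3.2 Approximation by sinusoids

**Theorem 3.** *Let $K\subseteq\mathbb R^d$ be a $k$-polyhedron and let $\varepsilon\in(0,1/2]$. For each bound below, there is a function $G$ that satisfies it and has $\|\mathbf 1_K-G\|_2\le\varepsilon$:*

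*(a) Fourier weight at most $(C\log(2k/\varepsilon))^k$;*

*(b) Fourier weight at most $\exp(C\log^{22}(2k/\varepsilon))$;*

*(c) product weight at most $\exp\big(C\varepsilon^{-4}\log(3k)\log(\log(3k)/\varepsilon)\big)$.*

Part (a) is classical Fourier analysis, and part (c) combines known estimates. Part (b) is the main statement. By random sampling, a function of Fourier weight $B$ is within $\varepsilon$ of a sum of $\lceil B^2/\varepsilon^2\rceil$ sinusoids. So part (b) gives one-hidden-layer networks of quasi-polynomial width for all polyhedra.

The bound in part (b) cannot be made polynomial.

**Proposition 1.** *For $k\ge3$ there is a $2k$-polyhedron $K$ with the following property. For every $j\in[k]$, any function within $\frac18(2j)^{-j/2}$ of $\mathbf 1_K$ in $L^2(\gamma)$ has Fourier weight at least $\frac18\big(k/(Cj\log k)\big)^j$.*

At accuracy $1/k$, this lower bound is $\exp(\Omega(\log^2k/\log\log k))$.

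### 3.3 Overall algorithmic guarantee

**Theorem 4.** *For $k\ge1$ and $\varepsilon\in(0,1/2]$, Algorithm 2 with suitable parameters runs in time $\mathrm{poly}(d,1/\varepsilon,\Lambda(k,\varepsilon/6))$. Its output $h:\mathbb R^d\to[-1,1]$ can be evaluated within the same time. With probability at least $0.99$,*
$$
\big|\mathbb E[(Y-h(X))\,t(X)]\big|\le\varepsilon \tag{5}
$$
*holds simultaneously for $t=h$, for $t=\mathrm{sgn}\,h$, and for $t=\mathbf 1_K$ with $K$ any $k$-polyhedron.*

**Corollary 1.** *When (5) holds, so do the following.*

*(a) If $Y\in\{-1,1\}$, then every $k$-polyhedron $K$ satisfies*
$$
\Pr\{\mathrm{sgn}\,h(X)\ne Y\}\le\Pr\{2\cdot\mathbf 1_K(X)-1\ne Y\}+2\varepsilon .
$$

*(b) Every $f$ of the form (1) satisfies $\mathbb E(Y-h(X))^2\le\mathbb E(Y-f(X))^2+8\varepsilon$.*

*(c) Let $F(x)=\sum_j w_j\max\{0,\langle a_j,x\rangle+b_j\}$ be a network of any width with $\|a_j\|\le1$, $|b_j|\le1$ and $\sum_j|w_j|\le B$. Then*
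$$
\mathbb E(Y-h(X))^2\le\mathbb E(Y-F(X))^2+C(1+B)\,\varepsilon\sqrt{\log(1/\varepsilon)} .
$$

Part (c) needs only $k=1$. Such networks are therefore agnostically learnable with queries in time $\mathrm{poly}(d,B,1/\varepsilon)$.

### 3.4 Proof ideas and technical challenges

Consider the region $Q$ on which piece $j$ is maximal, and let $m$ be its Gaussian barycenter. Each gap $u_j-u_i$ is nonnegative on $Q$. If the gap is small at $m$, then it has small variance on $Q$. Hence $a_j-a_i$ is close to the span of the directions in which $Q$ is thin, and there are only $O(\log(1/\gamma(Q)))$ such directions.

The remaining pieces have a large gap at $m$. They can nearly tie with piece $j$ only in a thin boundary layer of $Q$. The main technical step shows that this layer holds at most half of the mass of $Q$. The bound must be relative to $\gamma(Q)$, which can be very small, so a bound on Gaussian surface area does not suffice. We instead control the dimension of the face onto which a Gaussian point projects. The layer splits into polyhedra, and recursing on them proves Theorem 1.

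The tree in Theorem 2 always measures the piece with the largest possible value. Each measured piece is then a near-maximizer at the scale of its own uncertainty. By Theorem 1, few measurements can be informative at any one scale. The counting uses the determinant potential from linear bandits, in the form used for eluder dimension in [RV13].

For Theorem 3(b), we write $X$ as a normalized sum of $T$ independent Gaussians and apply Theorem 2 to each summand. As a function of any one summand, $\mathbf 1_K$ is then close to a fixed space of quasi-polynomial dimension. So it is close to the $T$-th tensor power of that space. This passage from local to global structure parallels the argument of [LMN93].

## 4 Discussion

### 4.1 Related models

The argument for Corollary 1(a) applies to any classifier that is a short signed sum of indicators of polyhedra. A decision tree with $k$ leaves and arbitrary halfspace tests is a sum of $k$ such terms. These trees are thus agnostically learnable with queries in time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(k/\varepsilon)}$. An arbitrary Boolean function of $k$ halfspaces is a sum of $2^k$ terms, which gives time $\mathrm{poly}(d,1/\varepsilon)$ for fixed $k$.

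### 4.2 Future directions

Theorem 3(b) and Proposition 1 leave the optimal power of the logarithm between $2$ and $22$. For fixed $\varepsilon$, we do not know whether the weight can be polynomial in $k$. That would be a Gaussian analogue of Mansour's conjecture, and it would give a polynomial running time for fixed $\varepsilon$. Proposition 1 restricts only approximation by sinusoids, so it does not exclude a fully polynomial algorithm.

# Appendix

We use the following published facts.

- **(F1)** [Tal96] If $\gamma(Q)=p>0$, then $\gamma$ and the conditional measure $\gamma_Q$ have a coupling $(X,X')$ with $\mathbb E\|X-X'\|^2\le2\log(1/p)$.
- **(F2)** [Pré73] For convex sets $A,A'$ and $s\in[0,1]$, we have $\gamma((1-s)A+sA')\ge\gamma(A)^{1-s}\gamma(A')^s$. Affine images of log-concave measures are log-concave.
- **(F3)** [KPB61] A nonnegative log-concave random variable $\xi$ satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$.
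- **(F4)** (Nazarov; see [CCK17]) If all $a_i$ in (1) are unit vectors, then $\Pr\{|f(X)|\le s\}\le2s(\sqrt{2\log k}+2)$.
- **(F5)** [KOS08] The indicator of a $k$-polyhedron is within $\varepsilon$ in $L^2(\gamma)$ of a polynomial of degree at most $C\varepsilon^{-4}\log(3k)$.

## A Proof of Theorem 1

The proof rests on two lemmas about a Gaussian restricted to a convex set. Ghosh et al. [GPGR19] bound the mean and covariance of such a measure in terms of its mass, for the regions of a max-affine function. The mean bound in part (a) below appears there up to a constant. Part (b) uses the same bounded-density reasoning as their covariance lower bound.

**Lemma 1.** *Let $Q$ be closed and convex with $\gamma(Q)=p>0$, and let $m$ be the mean of $\gamma_Q$.*

*(a) Both $\|m\|^2$ and $\mathbb E\,\mathrm{dist}(X,Q)^2$ are at most $2\log(1/p)$.*

*(b) The ball of radius $p$ around $m$ is contained in $Q$.*

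*(c) There is a subspace $V_Q$ of dimension at most $8\log(1/p)$ such that every affine function $\xi(x)=\langle a,x\rangle+b$ that is nonnegative on $Q$ satisfies $\mathrm{dist}(a,V_Q)\le2\xi(m)$.*

Write $Q_s=m+s(Q-m)$ for the dilation of $Q$ about $m$.

**Lemma 2.** *Let $Q$ be an $N$-polyhedron with $N\ge3$ and $\gamma(Q)=p>0$. Put $L=\log(N/p)$. If $A\ge CL^2\log^2N$, then $\gamma(Q_{1-1/A})\ge p/2$.*

We first deduce the theorem. After removing duplicate pieces, ties between pieces have probability zero. Set
$$
H=\lceil\log_2(2/\eta)\rceil,\qquad p_0=\frac{\eta}{2Hk^H},\qquad N=kH .
$$
Then $\log N\le C\ell$ and $\log(N/p_0)\le C\ell^2$. So Lemma 2 applies with $A=C\ell^6$ to every $N$-polyhedron of mass at least $p_0$.

We build a forest of polyhedra. Its roots, at depth $0$, are the regions $\{u_j=f\}$. Let $Q$ be a node of depth less than $H$ in the tree with root $j$. If $\gamma(Q)<p_0$, call $Q$ *light* and give it no children. Otherwise call it *heavy*, and let $m$ be the mean of $\gamma_Q$. The gaps $\xi_i=u_j-u_i$ are nonnegative on $Q$. Define
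$$
S_Q=\{i:\xi_i(m)>A\Delta\}.
$$
For each $i\in S_Q$, give $Q$ the child
$$
Q\cap\{\xi_i\le\Delta\}\cap\{\xi_i\le\xi_{i'}\text{ for all }i'\in S_Q\}.
$$
The children overlap only in null sets. Their union is the set of points of $Q$ at which $\xi_i\le\Delta$ for some $i\in S_Q$. Each generation adds at most $k$ constraints, so every node of depth less than $H$ is an $N$-polyhedron.

A point $x\in Q_{1-1/A}$ equals $m/A+(1-1/A)x'$ for some $x'\in Q$. Hence $\xi_i(x)\ge\xi_i(m)/A>\Delta$ for all $i\in S_Q$. So the subset $Q_{1-1/A}$ of $Q$ meets no child. By Lemma 2, the children have total mass at most $\gamma(Q)/2$.

It follows that the nodes of depth $H$ have total mass at most $2^{-H}\le\eta/2$. There are at most $Hk^H$ light nodes, so their total mass is also at most $\eta/2$.

With probability at least $1-\eta$, then, $X$ lies in a heavy node $Q$ and in none of its children. In that case every $i$ with $f(X)-u_i(X)\le\Delta$ lies outside $S_Q$. Lemma 1(c) gives $\mathrm{dist}(a_j-a_i,V_Q)\le2A\Delta$. The subspace $V=V_Q+\mathbb Ra_j$ has dimension at most $8\log(1/p_0)+1\le C\ell^2$, as required. ∎

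### A.1 Proof of Lemma 1

Let $(X,X')$ be the coupling from (F1). Part (a) follows from $m=\mathbb E(X'-X)$ and $X'\in Q$.

For part (b), let $\{\langle a,x\rangle\le b\}$ be a halfspace containing $Q$, with $\|a\|=1$. The variable $b-\langle a,X'\rangle$ is nonnegative and has density at most $1/(p\sqrt{2\pi})$. Its mean $b-\langle a,m\rangle$ is therefore at least $p\sqrt{2\pi}/2\ge p$. Since $Q$ is the intersection of such halfspaces, the claim follows.

For part (c), let $\Sigma$ be the covariance of $X'$. Let $V_Q$ be spanned by its eigenvectors with eigenvalue at most $1/4$. Along each such unit eigenvector, the standard deviations of $X$ and $X'$ differ by at least $1/2$. So each contributes at least $1/4$ to $\mathbb E\|X-X'\|^2$, which gives $\dim V_Q\le8\log(1/p)$. Finally, (F2) and (F3) yield
$$
\tfrac14\,\mathrm{dist}(a,V_Q)^2\le a^\top\Sigma a=\mathrm{Var}\,\xi(X')\le\xi(m)^2 .\qquad∎
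$$

### A.2 Proof of Lemma 2

Put $b=4\log(4N)$. For $s\in[1/2,1]$, let $\pi(x)$ be the point of $Q_s$ nearest to $x$, and define
$$
v(x)=x-\pi(x),\qquad D(s)=\mathbb E\|v(X)\|^2 .
$$
Outside a finite union of hyperplanes, $v$ is locally affine. Its Jacobian is the orthogonal projection $P_x$ onto the span of the normals of the constraints active at $\pi(x)$, and $v(x)$ lies in that span. Let $\varrho(x)$ be the rank of $P_x$, and let $\bar\varrho=\mathbb E\varrho(X)$.

**Step 1: few constraints are active.** We claim that
$$
\mathbb E\langle X,v(X)\rangle=\bar\varrho\le bD(s)+1. \tag{6}
$$
The equality is Gaussian integration by parts for the Lipschitz map $v$, as in [MW00]. The inequality is a self-bounding argument of the kind used for the Lasso in [BZ21].

The matrix $P_x$ takes at most $N^j$ values of rank $j$. Each such value $P$ satisfies $\mathbb Ee^{\|PX\|^2/4}=2^{j/2}$. Hence
$$
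\mathbb E\exp\Big(\tfrac14\|P_XX\|^2-\varrho(X)\log(4N)\Big)\le\sum_{j\ge0}(\sqrt2/4)^j\le2 .
$$
Jensen's inequality gives $\mathbb E\|P_XX\|^2\le b(\bar\varrho+1)$. Since $\bar\varrho=\mathbb E\langle P_XX,v(X)\rangle$, Cauchy–Schwarz gives $\bar\varrho^2\le bD(s)(\bar\varrho+1)$. This implies (6).

**Step 2: a slightly smaller copy of $Q$ is still nearby.** Write $\|v(x)\|^2=\min_{y\in Q-m}\|x-m-sy\|^2$. Its derivative in $s$ is $-\frac2s\langle v,\pi-m\rangle$. Since $m\in Q_s$,
$$
0\le\langle v,\pi-m\rangle=\langle v,x\rangle-\|v\|^2-\langle v,m\rangle\le\langle v,x\rangle+\tfrac14\|m\|^2 . \tag{7}
$$
By (6) and Lemma 1(a), we obtain $-D'(s)\le4bD(s)+6L$ and $D(1)\le2L$. Put $s_0=1-1/b$. Grönwall's inequality gives $D(s_0)\le CL$. Then (6) gives $\bar\varrho\le CbL$ at $s=s_0$.

**Step 3: from distance to mass.** Fix $s=s_0$. By Markov's inequality, for a suitable $C_1\ge1$ the set
$$
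\mathcal E=\{x:\|v(x)\|\le C_1\sqrt L,\ \varrho(x)\le C_1bL\}
$$
has mass at least $1/2$. Let $\beta=p/(2bC_1\sqrt L)$ and $\Phi(x)=\pi(x)+\beta v(x)$.

The map $\Phi$ is piecewise affine with Jacobian determinant $\beta^{\varrho(x)}$. It is injective, because $\pi(\Phi(x))=\pi(x)$. By Lemma 1(b),
$$
\Phi(\mathcal E)\subseteq Q_{s_0}+\tfrac1{2b}(Q-m)=Q_{s_1},\qquad\text{where } s_1=1-\tfrac1{2b}.
$$
The first inequality in (7) also gives
$$
\|x\|^2-\|\Phi(x)\|^2=(1-\beta)\big(2\langle\pi,v\rangle+(1+\beta)\|v\|^2\big)\ge(1-\beta)\big(2\langle m,v\rangle+\|v\|^2\big)\ge-\|m\|^2 .
$$
Changing variables and using $\log(1/\beta)\le CL$, we find
$$
\gamma(Q_{s_1})\ge\tfrac12\,\beta^{C_1bL}e^{-\|m\|^2/2}\ge\exp(-CbL^2).
$$

**Step 4: interpolation.** By (F2), the function $s\mapsto\log\gamma(Q_s)$ is concave. For $A\ge2b$, this gives
$$
\log\gamma(Q_{1-1/A})\ge\Big(1-\frac{2b}A\Big)\log p+\frac{2b}{A}\log\gamma(Q_{s_1})\ge\log p-\frac{Cb^2L^2}{A}.
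$$
Under the hypothesis on $A$, the last fraction is at most $\log2$. ∎

## B Proof of Theorem 2

For large constants $C_1$ and $C_2$, set
$$
r=\lceil C_1\ell^4\rceil,\qquad R^2=4r\log(2k)+4\log\tfrac2\eta,\qquad \delta=\frac{\eta}{2\sqrt r},
$$
$$
\lambda=\log\frac{krR}{\eta},\qquad T=\lceil C_2\lambda^{12}R^2\rceil .
$$
Note that $\lambda\le C(\ell+\log C_1)$. Once $C_1$ and $C_2$ are fixed, we have $T\le C\ell^{17}$.

Let $\mathcal Z$ be the set of points whose projection onto the span of any $r$ or fewer slopes has norm at most $R$. A union bound gives
$$
\Pr\{Z\notin\mathcal Z\}\le k^r2^{r/2}e^{-R^2/4}\le\eta/2 .
$$
Let $\mathcal S$ consist of the slabs $\{j\delta\le\langle a_i,z\rangle<(j+1)\delta\}$, with $j\in\mathbb Z$, that meet $\mathcal Z$. There are at most $k(2R/\delta+2)\le e^{C\ell}$ of them.

**The tree.** Fix $w$. At a node, let $\mathcal Z'$ be the intersection of $\mathcal Z$ with the slabs on the path from the root. Choose the first index $i$ that maximizes
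$$
\bar u_i=\sup_{z'\in\mathcal Z'}u_i(w+z'/\sqrt T).
$$
Call $\sigma=\sup_{z',z''\in\mathcal Z'}\langle a_i,z'-z''\rangle$ the *width* of the node. It is at most $2R$.

If $\sigma\le\eta$, or if the node has depth $r$, it is a leaf with value $\bar u_i$. Otherwise it branches on the slabs for $a_i$ that meet $\mathcal Z'$. All choices are comparisons of affine functions of $w$, so the construction is measurable in $w$.

Every $z\in\mathcal Z$ reaches a leaf. Put $x=w+z/\sqrt T$. At each node on the path of $z$,
$$
\bar u_i-\sigma/\sqrt T\le u_i(x)\le f(x)\le\bar u_i . \tag{8}
$$
So a leaf of depth less than $r$ has value within $\eta$ of $f(x)$. It remains to show that the path is shorter than $r$ with probability at least $1-\eta$.

**The good event.** Consider the scales $s=2^j\eta$ for $0\le j<J$, where $J=\lceil\log_2(2R/\eta)\rceil\le C\lambda$. The width of each internal node lies in $(s,2s]$ for one of these scales.

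The point $X=W+Z/\sqrt T$ is standard Gaussian. Apply Theorem 1 to it at every scale, with $\Delta=2s/\sqrt T$ and failure probability $\eta/(2J)$. With probability at least $1-\eta$, all of these conclusions hold and $Z\in\mathcal Z$. We work on this event.

**Counting the nodes at one scale.** Fix $s$ and put $\mu=s^2/(16R^2)$. Let $v_1,\dots,v_n$ be the slopes measured, in order, at the internal nodes of the path whose width lies in $(s,2s]$. Here $n\le r$.

By (8), the corresponding pieces are within $2s/\sqrt T$ of the maximum at $X$. So there is a subspace $V$ of dimension at most $C\lambda^2$ with
$$
\mathrm{dist}(v_l,V)^2\le C\lambda^{12}s^2/T\le\mu/2\qquad\text{for all }l, \tag{9}
$$
provided that $C_2$ is large enough.

Let $M_l=\mu I+\sum_{l'\le l}v_{l'}v_{l'}^\top$. At the node that measures $v_l$, choose $z',z''\in\mathcal Z'$ with $\langle v_l,z'-z''\rangle>s$. Let $\zeta$ be the projection of $z'-z''$ onto the span of $v_1,\dots,v_l$. Then
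$$
\langle v_l,\zeta\rangle>s,\qquad\|\zeta\|\le2R,\qquad|\langle v_{l'},\zeta\rangle|\le\delta\ \text{ for } l'<l .
$$
Hence $\zeta^\top M_{l-1}\zeta\le4\mu R^2+r\delta^2\le s^2/2$. Cauchy–Schwarz gives $v_l^\top M_{l-1}^{-1}v_l\ge2$, and therefore $\det M_l\ge3\det M_{l-1}$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying this on $V$ and $V^\perp$, and using (9), we get
$$
3^n\le\det(M_n/\mu)\le(1+r/\mu)^{\dim V}e^{n/2}.
$$
Since $\log(1+r/\mu)\le C\lambda$, it follows that $n\le C\lambda^3$.

Summing over the scales, the path has at most $C\lambda^4\le C'(\ell+\log C_1)^4$ internal nodes, where $C'$ does not depend on $C_1$. This is less than $r$ when $C_1$ is large. ∎

## C Proof of Theorem 3

The cases $K=\emptyset$ and $K=\mathbb R^d$ are trivial. Otherwise we may write $K=\{f\le0\}$, where all slopes are unit vectors.

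### C.1 Proof of part (a)

Fix $\xi\in(0,1/2]$ and a half-line in $\mathbb R$. Restrict its indicator to $[-M,M)$, with $M=2/\xi$, and extend it periodically. The $j$-th Fourier coefficient has modulus at most $\min\{1,1/|j|\}$.

The Fejér mean of order $n\ge2$ takes values in $[0,1]$ and has Fourier weight at most $C\log n$. By Parseval's identity, its mean squared error over a period is at most $C/n$. So its squared $L^2(\gamma)$ distance from the indicator is at most $CM/n+1/M^2$. This is at most $\xi^2$ for $n=\lceil C'/\xi^3\rceil$.

Apply this to each of the $k$ halfspaces with $\xi=\varepsilon/k$, and multiply the approximations. All factors lie in $[0,1]$, so the errors add. The weights multiply. ∎

### C.2 Proof of part (b)

By part (a) we may assume $k\ge2$. Apply Theorem 2 with $\eta=(\varepsilon/k)^{C_3}$. For large $C_3$ we have $6kT\eta\le\varepsilon^2/4$, while $\ell\le C\log(k/\varepsilon)$.

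Call a nonempty intersection of at most $r$ slabs from $\mathcal S$ a *box*. The number $N$ of boxes is at most $\exp(C\ell^5)$.

Let $F_w(z)$ be the indicator that $z$ reaches a leaf with nonpositive value in the tree for $w$. It is a sum of indicators of distinct boxes. Each $u_i(X)$ has unit variance, so $\Pr\{|f(X)|\le\eta\}\le k\eta$. Therefore
$$
\mathbb E\big(\mathbf 1_K(W+Z/\sqrt T)-F_W(Z)\big)^2\le(k+1)\eta. \tag{10}
$$

Define $\mathsf A:\mathbb R^N\to L^2(\gamma)$ by $\mathsf Ac=\sum_Ec_E\mathbf 1_E$, where $E$ ranges over the boxes. Let $P$ be the orthogonal projection onto the left singular vectors of $\mathsf A$ with singular value at least $\sqrt{\eta/N}$. Since $F_w=\mathsf Ac$ for some $c\in\{0,1\}^N$,
$$
\|F_w-PF_w\|_2^2\le\eta\qquad\text{for every }w. \tag{11}
$$

Now let $Z_1,\dots,Z_T$ be independent standard Gaussian vectors, and let $X=T^{-1/2}\sum_tZ_t$. View $F=\mathbf 1_K(X)$ as an element of $L^2(\gamma^{\otimes T})$. Let $P_t$ apply $P$ in the variable $Z_t$.

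Taking $W=X-Z_t/\sqrt T$ in (10) and (11) gives $\|F-P_tF\|_2^2\le2(k+1)\eta+2\eta\le6k\eta$. The $P_t$ are commuting orthogonal projections, so
$$
\|F-P_1\cdots P_TF\|_2^2\le\sum_t\|F-P_tF\|_2^2\le\varepsilon^2/4 .
$$

The function $P_1\cdots P_TF$ has norm at most $1$. It lies in the span of the left singular vectors of $\mathsf A^{\otimes T}$ with singular value at least $(\eta/N)^{T/2}$. It therefore equals $\mathsf A^{\otimes T}c$ for a vector $c$ with
$$
\|c\|_1\le N^{T/2}\|c\|\le B:=(N^2/\eta)^{T/2}\le\exp(C\ell^{22}).
$$

Each term $\prod_t\mathbf 1_{E_t}(Z_t)$ in this expansion is, up to a null set, the indicator of a $2rT$-polyhedron in $\mathbb R^{dT}$. Replace each term by its approximation from part (a), at accuracy $\varepsilon/(2B)$. The result is within $\varepsilon$ of $F$, and its Fourier weight is at most
$$
B\,\big(C\log(8rTB/\varepsilon)\big)^{2rT}\le\exp(C\ell^{22}).
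$$

Finally, take the conditional expectation given $X$. This fixes $F$ and is a contraction on $L^2$. It maps $e^{\mathrm i\sum_t\langle\omega_t,Z_t\rangle}$ to $\rho\,e^{\mathrm i\langle\omega,X\rangle}$, where $\omega=T^{-1/2}\sum_t\omega_t$ and $0<\rho\le1$. So neither the error nor the Fourier weight increases. ∎

### C.3 Proof of part (c)

We may assume $k\ge3$. Define
$$
\Psi(u)=\exp\Big(-\sum_ie^{\beta u_i}\Big),\qquad F(x)=\Psi(u_1(x),\dots,u_k(x)).
$$
We have $|F-\mathbf 1_K|\le\varepsilon/4$ wherever $|f|\ge\beta^{-1}\log(4k/\varepsilon)$. By (F4), the choice $\beta=C\varepsilon^{-2}\log^{3/2}(k/\varepsilon)$ gives $\|F-\mathbf 1_K\|_2\le\varepsilon/2$.

Let $G$ be the projection of $F$ onto polynomials of degree at most $n=\lceil C\varepsilon^{-4}\log k\rceil$. By (F5), $\|\mathbf 1_K-G\|_2\le\varepsilon$.

To bound the weight of $G$, we use a derivative estimate in the style of Bentkus [Ben90]. Put $y=\sum_ie^{\beta u_i}$, and let $S(j,l)$ be the number of partitions of $[j]$ into $l$ blocks. For $j\ge1$, the chain rule gives
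$$
\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}\Psi|\le\beta^j\sum_lS(j,l)\,y^le^{-y}\le\beta^j\sum_lS(j,l)\,l!\le(\beta j)^j .
$$

The degree-$j$ Hermite component of $F$ is $\frac1{j!}\langle\mathbb E\nabla^jF,\mathrm{He}_j(x)\rangle$, where $\mathrm{He}_j$ is the Hermite tensor. It is thus a combination of the functions $\langle a_{i_1}\otimes\dots\otimes a_{i_j},\mathrm{He}_j(x)\rangle$, with absolute coefficients summing to at most $(e\beta)^j$.

Each of these functions is the coefficient of $\zeta_1\cdots\zeta_j$ in
$$
\exp\big(v^\top x-v^\top v/2\big),\qquad v=\sum_l\zeta_la_{i_l}\in\mathbb C^d .
$$
This exponential factorizes over the coordinates of $x$, and its $L^2(\gamma)$ norm is $e^{\|v\|^2/2}$. Cauchy's formula on the circles $|\zeta_l|=1/j$ shows that the coefficient has product weight at most $2j^j$.

Summing over $j\le n$, the product weight of $G$ is at most $(C\beta n)^n$. This is the stated bound. ∎

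## D Proof of Theorem 4

We need the following guarantee for Algorithm 1.

**Lemma 3.** *Let $\delta\in(0,1)$ and $n\ge dq^2/(\kappa^4\delta)$. With probability at least $1-\delta$, every $V_j$ has dimension at most $1/\kappa$, and the returned basis $(\phi_\alpha)$ satisfies*
$$
\sup_\psi|\langle g,\psi\rangle|\le d\sqrt{3\kappa}+\kappa^{-1/2}\max_\alpha|\langle g,\phi_\alpha\rangle| .
$$
*The supremum is over product functions, and an empty maximum is zero.*

Assuming the lemma, we prove the theorem. Set
$$
\Lambda=\Lambda(k,\varepsilon/6),\qquad\tau=\frac{\varepsilon}{6\Lambda},\qquad\kappa=\frac{\tau^2}{12d^2},\qquad\theta=\frac{\tau\sqrt\kappa}4,\qquad q=\Big\lceil\frac{36d}{\varepsilon^2}\Big\rceil .
$$

**Termination.** All tests and all iterates are constant on grid cells, and every test has $\|t\|_2\le1$. Suppose that all estimates are accurate. A test used for an update then has true correlation at least $\theta$ with the residual. Clipping does not increase the squared loss, so the update lowers $\mathbb E(Y-h(X))^2$ by at least $2\theta^2-\theta^2=\theta^2$. The initial loss is at most $1$, so there are at most $\theta^{-2}$ updates.

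By Lemma 3 and Chebyshev's inequality, $\mathrm{poly}(d,q,1/\theta)$ queries per round make all rounds accurate with probability at least $0.99$. We halt if a dimension or the number of updates exceeds its bound. The hypothesis is evaluated by replaying the updates in order. This gives the claimed time bounds.

**Accuracy.** At termination, every test has absolute correlation at most $3\theta\le\varepsilon$ with the residual. This proves (5) for $h$ and for $\mathrm{sgn}\,h$. For the function $g$ of the last round, Lemma 3 gives
$$
\sup_\psi|\langle g,\psi\rangle|\le\frac\tau2+\frac{3\theta}{2\sqrt\kappa}\le\tau .
$$
By (4) and Theorem 3, every $k$-polyhedron satisfies $|\langle g,\mathbf 1_K\rangle|\le\varepsilon/6+\Lambda\tau=\varepsilon/3$.

It remains to account for the grid. Let $\bar F$ be the average of $\mathbf 1_K$ over each grid cell. An axis-parallel line meets $K$ in an interval. So resampling one coordinate within its grid interval changes $\mathbf 1_K$ with probability at most $2/q$. The Efron–Stein inequality, applied within each cell, gives $\|\mathbf 1_K-\bar F\|_2^2\le d/q$. Therefore
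$$
\big|\mathbb E[(Y-h(X))\mathbf 1_K(X)]\big|\le2\|\mathbf 1_K-\bar F\|_2+2|\langle g,\mathbf 1_K\rangle|\le\varepsilon .\qquad∎
$$

### D.1 Proof of Lemma 3

For $\phi$ in $E_j$ or its complexification,
$$
\phi^*M_j\phi=\mathbb E_z\big|\mathbb E_v[g(v,z)\phi(v)]\big|^2 . \tag{12}
$$
So $M_j$ is positive semidefinite, and Bessel's inequality gives $\mathrm{tr}\,M_j\le\|g\|_2^2\le1$.

Suppose that $\dim V_{j-1}\le1/\kappa$. Because $v$ and $v'$ are independent, the one-sample estimate of each entry of $M_j$ has second moment at most $1$. Hence $\mathbb E\|\widehat M_j-M_j\|_F^2\le q^2/(\kappa^2n)$. With conditional probability at least $1-\delta/d$, we therefore have $\|\widehat M_j-M_j\|_{\mathrm{op}}\le\kappa$.

On this event, the form (12) is at least $\kappa$ on unit vectors of $V_j$, which forces $\dim V_j\le1/\kappa$. It is at most $3\kappa$ on unit vectors of the orthogonal complement $E_j\ominus V_j$. By induction, these statements hold for all $j$ with probability at least $1-\delta$.

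Let $\psi$ be a product function. Averaging over grid cells preserves both the product form and $\langle g,\psi\rangle$, so we may regard $\psi$ as a function on $[q]^d$. Let $\Pi_j$ be the orthogonal projection onto $V_j\otimes L^2([q]^{d-j})$, so that $\Pi_0$ is the identity. Then
$$
(\Pi_{j-1}-\Pi_j)\psi=\phi\otimes\psi_{j+1}\otimes\dots\otimes\psi_d,
$$
where $\phi$ is the projection of $\psi_1\otimes\dots\otimes\psi_j$ onto $E_j\ominus V_j$. By (12) and Cauchy–Schwarz, the inner product of this function with $g$ has modulus at most $\sqrt{3\kappa}$.

Summing over $j$ gives $|\langle g,\psi\rangle|\le d\sqrt{3\kappa}+\|\Pi_dg\|_2$. The lemma follows because $\dim V_d\le1/\kappa$. ∎

## E Proof of Corollary 1

Write $e(t)=\mathbb E[(Y-h(X))\,t(X)]$. The constant function $1$ is covered by (5).

For part (a), the function $t=2\cdot\mathbf 1_K-1$ has $|e(t)|\le3\varepsilon$. Hence
$$
\mathbb E[Y\,\mathrm{sgn}\,h]\ge\mathbb E|h|-\varepsilon\ge\mathbb E[ht]-\varepsilon\ge\mathbb E[Yt]-4\varepsilon ,
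$$
which is equivalent to the claim.

For parts (b) and (c), expanding the square shows that every $t\in L^2(\gamma)$ satisfies
$$
\mathbb E(Y-h)^2-\mathbb E(Y-t)^2\le2e(t)-2e(h).
$$
In part (b), take $t=\mathrm{clip}(f)=1-\int_{-1}^1\mathbf 1\{f\le s\}\,ds$. Then $|e(t)|\le3\varepsilon$, and the loss of $t$ is at most that of $f$.

In part (c), each unit is $\max\{0,u\}=\int_0^\infty\mathbf 1\{u\ge s\}\,ds$ for an affine $u$. Therefore
$$
|e(\max\{0,u\})|\le\int_0^\infty\min\{\varepsilon,\,2\Pr(u(X)\ge s)\}\,ds\le C\varepsilon\sqrt{\log(1/\varepsilon)} .
$$
Summing over the units completes the proof. ∎

## F Proof of Proposition 1

Let $K=[-s,s]^k\subset\mathbb R^k$, where $\Pr\{|X_1|>s\}=1/k$. The function $\chi(x)=1/k-\mathbf 1\{|x|>s\}$ is even. It has mean zero and variance at least $1/(2k)$. We have $\mathbf 1_K(x)=\prod_i(1-1/k+\chi(x_i))$.

Define $g(x)=\sum_{|S|=j}\prod_{i\in S}\chi(x_i)$. By orthogonality,
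$$
\|g\|_2^2\ge\binom kj(2k)^{-j}\ge(2j)^{-j},\qquad\langle g,\mathbf 1_K\rangle=(1-1/k)^{k-j}\|g\|_2^2\ge\tfrac14\|g\|_2^2 .
$$
So any $G$ within $\frac18(2j)^{-j/2}$ of $\mathbf 1_K$ satisfies $|\langle g,G\rangle|\ge\frac18(2j)^{-j}$.

Next we bound the correlation of $g$ with a sinusoid. We have $\mathbb E|\chi(X_1)|\le2/k$ and $\mathbb E[X_1^2|\chi(X_1)|]\le C(\log k)/k$. For real $\omega$, it follows that
$$
\big|\mathbb E[\chi(X_1)e^{\mathrm i\omega X_1}]\big|=\big|\mathbb E[\chi(X_1)(\cos\omega X_1-1)]\big|\le\frac{C\log k}k\big(1-e^{-\omega^2/2}\big).
$$
For $\omega\in\mathbb R^k$, put $\rho_i=e^{-\omega_i^2/2}$. Then
$$
\big|\mathbb E[g(X)e^{\mathrm i\langle\omega,X\rangle}]\big|\le\Big(\frac{C\log k}k\Big)^j\sum_{|S|=j}\ \prod_{i\in S}(1-\rho_i)\prod_{i\notin S}\rho_i\le\Big(\frac{C\log k}k\Big)^j .
$$
Dividing the lower bound on $|\langle g,G\rangle|$ by this quantity gives the stated bound on the Fourier weight of $G$. ∎
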